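\documentclass[10pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hN}{\hat N}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\mul}{mul}

\begin{document}
\title{A necessary and sufficient constraint qualification for stable error bounds\\ in cardinality constrained, rank constrained and tame systems}
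\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Xiao and Ye proved that the relaxed constant positive linear dependence condition (RCPLD) implies a local error bound for constraint systems built from finitely many subspaces, and in particular for cardinality constraints. We replace RCPLD by a strictly weaker condition, called the intrinsic RCPLD, which makes sense for arbitrary closed sets. We prove that it holds if and only if all small right-hand side perturbations of the system have local error bounds with a common constant, and we determine the best constant. The theorem covers disjunctive systems with $C^1$ data, where the constant is that of the linearized system. It also covers all systems definable in an o-minimal structure, without polyhedrality or Clarke regularity. In the definable case the condition holds for generic consistent right-hand sides, and examples show that definability can be dropped neither for the sets nor for the mapping. Explicit criteria follow for cardinality constraints and for rank constraints, including at rank deficient matrices.

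{\bf Key Words.} cardinality constraints, rank constraints, disjunctive systems, error bounds, right-hand side perturbations, RCPLD, o-minimal structures, exact penalty.

{\bf 2020 Mathematics Subject Classification.} 49J52, 49J53, 90C26, 90C31.

\section{Introduction}

We study the constraint system
\begin{equation}\label{sys}
x\in X,\qquad F(x)\in\Lambda,
\end{equation}
where $F:\R^n\to\R^q$ is continuously differentiable and $X\subseteq\R^n$, $\Lambda\subseteq\R^q$ are closed. The motivating instance is the cardinality constrained optimization problem (CCOP)
\begin{equation}\label{ccop}
\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,\ \|x\|_0\le s,
\end{equation}
for which $F=(g,h)$, $\Lambda=\R^m_-\times\{0\}^p$, and $X$ is the set of vectors with at most $s$ nonzero entries. A second instance is the constraint system of a mathematical program with disjunctive subspaces constraints (MPDSC),
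\begin{equation}\label{mpdsc}
g(x)\le0,\quad h(x)=0,\quad \Phi_i(x)\in S:=S_1\cup\dots\cup S_R,\quad i=1,\dots,l,
\end{equation}
in which the $S_r$ are subspaces. A third is obtained from (\ref{ccop}) by letting $x$ be a matrix and bounding its rank. The set $X$ is then a curved and singular union of infinitely many subspaces.

For nonlinear programs, RCPLD was introduced by Andreani et al.\ \cite{AHSS}, and it implies a local error bound \cite{AHSS,GZL}. Xu and Ye \cite{XY20} extended this implication to systems with an abstract constraint set that is Clarke regular. In \cite{XY22} they noted that no proof was known for irregular sets, and they obtained an error bound for disjunctive systems by imposing RCPLD on every convex piece. Xiao and Ye \cite[Theorems 3.2, 3.3 and 4.2]{XiaoYe} showed that for (\ref{mpdsc}) RCPLD is equivalent to its piecewise version. They concluded that RCPLD gives an error bound for MPDSC and an exact penalty for CCOP.

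Other sufficient conditions for an error bound or an exact penalty in a single, unperturbed system include piecewise constant rank conditions \cite{LY} and variants of pseudo- and quasi-normality \cite{BCH}. Pseudonormality has recently been adapted to CCOP by Pan et al.\ \cite{PXXT}. For nonlinear programs with Lipschitz gradients, the error bound is equivalent to relaxed quasinormality \cite{AHPS}. Error bounds for particular classes of rank constrained sets are studied in \cite{BiPan,CSZ}.

In Hoffman's theorem \cite{Hoffman} for linear systems, the constant does not depend on the right-hand side. The closest nonlinear results we know are those of Mehlitz and Minchenko \cite{MM}. They derive uniform error bounds for parametric equations and inequalities from RCPLD combined with convexity or inner semicontinuity, and they relate such bounds to bounded multipliers. Our aim is to determine exactly when the local error bound constant of (\ref{sys}) stays bounded under perturbations of the right-hand side. We call this the \emph{stable error bound property}. We obtain the following results.

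\begin{itemize}
\item[(i)] We introduce the intrinsic RCPLD (IRCPLD), which uses neither generators nor pieces. Theorem \ref{main} shows that it is necessary and sufficient for the stable error bound property and gives the exact constant, in each of two settings:
\begin{itemize}
\item[(A)] $X$ is a finite union of subspaces and $\Lambda$ is a finite union of convex polyhedral sets;
\item[(B)] near the reference points, $X$, $\Lambda$ and $F$ are definable in a common o-minimal structure.
\end{itemize}
Setting (A) contains (\ref{ccop}) and (\ref{mpdsc}). There the theorem weakens the hypothesis of \cite[Theorem 3.3]{XiaoYe}, strengthens its conclusion and supplies a converse. Setting (B) contains all semialgebraic sets with real analytic $F$, where a decomposition into finitely many convex pieces is usually unavailable.
\item[(ii)] For smooth constraint functions we answer the question from \cite{XY22} about irregular abstract sets. RCPLD implies the error bound when the data are definable. It does not do so for $C^\infty$ data, even when the abstract set is a union of two half-spaces.
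\item[(iii)] We express IRCPLD and the exact constant explicitly for cardinality and rank constraints, and we obtain a penalty parameter that is exact for all nearby problems.
\end{itemize}

Section \ref{sec2} collects three lemmas on linear dependence and normal cones. Section \ref{sec3} introduces IRCPLD and proves the main theorem. Section \ref{sec4} treats cardinality and rank constraints.

\section{Notation and preliminary results}\label{sec2}

Vector norms are Euclidean, $\B_\delta(x)$ is an open ball, and $d(x,\Omega)$ is the distance from $x$ to $\Omega$. We write $\nabla F(x)$ for the Jacobian and $P_L$ for the orthogonal projection onto a subspace $L$. The pseudoinverse of a linear map $C$ is $C^\dagger$, and $\|C^\dagger\|$ is its operator norm. The regular and limiting normal cones are $\hN_\Omega$ and $N_\Omega$; see \cite{RW}. The active set of $g$ at $x^*$ is $\I_g(x^*)$. An upper limit at a point always takes the value at that point into account.

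\subsection{RCPLD as persistence of linear relations}

Consider finite families of convergent sequences of vectors $a_i^k\to a_i$ $(i\in I_0)$ and $c_j^k\to c_j$ $(j\in J_0)$. Choose $J\subseteq J_0$ so that $\{c_j\}_{j\in J}$ is a basis of $\spn\{c_j\}_{j\in J_0}$. We say that these sequences \emph{satisfy RCPLD} if, for all large $k$,
\begin{itemize}
\item $\{c_j^k\}_{j\in J_0}$ has rank $|J|$, and
\item $\{a_i^k\}_{i\in I}\cup\{c_j^k\}_{j\in J}$ is linearly dependent for each $I\subseteq I_0$ that admits a nontrivial relation $\sum_{i\in I}\alpha_ia_i+\sum_{j\in J}\beta_jc_j=0$ with $\alpha\ge0$.
\end{itemize}
The \emph{classical RCPLD} \cite{AHSS} for $g\le0$, $h=0$ at $x^*$ says that $a_i^k=\nabla g_i(x^k)$, $i\in\I_g(x^*)$, and $c_j^k=\nabla h_j(x^k)$ satisfy RCPLD for every sequence $x^k\to x^*$.

\begin{lemma}\label{relations}
The sequences satisfy RCPLD if and only if the following holds: every $(\alpha,\beta)$ with $\alpha\ge0$ and $\sum_{I_0}\alpha_ia_i+\sum_{J_0}\beta_jc_j=0$ is the limit of vectors $(\alpha^k,\beta^k)$ such that
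\[
\sum_{i\in I_0}\alpha_i^ka_i^k+\sum_{j\in J_0}\beta_j^kc_j^k=0,\qquad \supp\alpha^k\subseteq\supp\alpha .
\]
\end{lemma}

\begin{proof}
Let $C^k\to C$ be the matrices with columns $c_j^k$, $j\in J_0$. Assume the approximation property. Taking $\alpha=0$ gives $\dim\ker C^k\ge\dim\ker C$ for large $k$. Hence $\rank C^k=|J|$, and $\{c_j^k\}_{j\in J}$ is a basis of the range of $C^k$. A nontrivial relation as in the second requirement has $\alpha\ne0$, so $\alpha^k\neq0$ for large $k$. Expanding $C^k\beta^k$ in this basis gives the required dependence.

Conversely, assume RCPLD. As the rank is eventually constant, $(C^k)^\dagger\to C^\dagger$, and the projections $P^k$ onto $(\operatorname{range}C^k)^\perp$ converge to the projection $P$ onto $(\operatorname{range}C)^\perp$. Let $\gamma$ generate an extreme ray of the pointed polyhedral cone $K=\{\alpha\ge0\mid\sum\alpha_iPa_i=0\}$, and put $I=\supp\gamma$. By extremality, the linear relations among $\{Pa_i\}_{i\in I}$ form the line $\R\gamma$. By RCPLD there is a nonzero relation $\gamma^k$ among $\{P^ka_i^k\}_{i\in I}$. Normalize it by $\|\gamma^k\|=\|\gamma\|$ and $\langle\gamma^k,\gamma\rangle\ge0$. Then $\gamma^k\to\gamma$.

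Given $(\alpha,\beta)$, write $\alpha\in K$ as a sum of such generators. Their supports lie in $\supp\alpha$. Adding the corresponding $\gamma^k$ gives $\alpha^k\to\alpha$ with $\supp\alpha^k\subseteq\supp\alpha$ and $\sum\alpha_i^ka_i^k\in\operatorname{range}C^k$. It remains to take $\beta^k=\beta-(C^k)^\dagger(\sum\alpha_i^ka_i^k+C^k\beta)$.
\end{proof}

\subsection{Normal cones to disjunctive sets}\label{cells}

Let $\Lambda$ be a finite union of convex polyhedral sets and let $y^*\in\Lambda$. Near $y^*$, the set $\Lambda$ agrees with $y^*+T$, where $T$ is a finite union of convex polyhedral cones. The hyperplanes defining these cones partition $T$ into finitely many relatively open convex cones, which we call \emph{cells}. A point $y\in\Lambda$ near $y^*$ has \emph{type} $\sigma$ if $y-y^*$ lies in the cell $\sigma$. Every type occurs arbitrarily close to $y^*$. We write $\sigma\preceq\tau$ if $\sigma\subseteq\operatorname{cl}\tau$. In that case either $\sigma=\tau$ or $\dim\sigma<\dim\tau$.

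Near a point $y$ of type $\sigma$, the set $\Lambda$ agrees with $y+T_\sigma$. Here $T_\sigma$ is a finite union of polyhedral cones that depends only on $\sigma$ and is invariant under translation by $\spn\sigma$. The types occurring arbitrarily close to $y$ are exactly the cells $\tau\succeq\sigma$. Therefore $\hN_\Lambda(y)$ is a polyhedral cone $\hN_\sigma$, namely the polar of $T_\sigma$, and
\[
N_\Lambda(y)=N_\sigma:=\bigcup_{\tau\succeq\sigma}\hN_\tau\subseteq\sigma^\perp .
\]

\begin{lemma}\label{poly}
For every $\lambda\in N_\sigma$ there is a cell $\tau\succeq\sigma$ such that $\lambda$ is an interior point of $\hN_\tau$ relative to $\tau^\perp$. In particular, $\spn N_\tau=\tau^\perp$.
\end{lemma}

\begin{proof}
Among the cells $\tau\succeq\sigma$ with $\lambda\in\hN_\tau$, choose one of maximal dimension, and let $y$ have type $\tau$. Suppose that $\langle\lambda,e\rangle=0$ for some $e\in T_\tau\setminus\spn\tau$. For small $t>0$, the point $y+te$ has a type $\tau'\succeq\tau$ different from $\tau$, and it maximizes $\langle\lambda,\cdot\rangle$ locally on $\Lambda$. Hence $\lambda\in\hN_{\tau'}$, contrary to the choice of $\tau$. So $\langle\lambda,\cdot\rangle$ is negative on the compact set of unit vectors in $T_\tau\cap\tau^\perp$. The same is true for every $\lambda'\in\tau^\perp$ near $\lambda$, and so every such $\lambda'$ belongs to $\hN_\tau$.
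\end{proof}

\subsection{Normal cones to definable sets}

The word \emph{definable} refers to a fixed o-minimal expansion of the real field. We use the following facts from \cite[Section 4]{DM}.
\begin{itemize}
\item A bounded definable curve on $(0,1)$ is $C^1$ for small $t$ and has a limit as $t\downarrow0$.
\item Every point in the closure of a definable set is the limit of a definable curve in that set.
\item A definable set has a Whitney stratification into finitely many definable $C^1$ manifolds. In particular, if points $z^k$ of a stratum $M'$ converge to a point $z$ of a stratum $M$ and $T_{z^k}M'\to T$, then $T_zM\subseteq T$.
\end{itemize}
A regular normal is orthogonal to the stratum through its base point. Passing to limits, we get for a Whitney stratified closed set $\Omega$
\begin{equation}\label{proj}
N_\Omega(z)\subseteq(T_zM)^\perp\qquad\text{for every stratum $M$ and every }z\in M.
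\end{equation}
This is the projection formula of Bolte et al.\ \cite{BDLS}.

\begin{lemma}\label{curves}
\emph{(a)} If $z(t)$ is a bounded definable curve in a closed definable set $\Omega$, then $z'(t)\perp\spn N_\Omega(z(t))$ for all small $t>0$.

\emph{(b)} If $w(t)\ne0$ is a definable curve tending to $0$ as $t\downarrow0$, then $w'(t)\neq0$ for small $t$, and $w(t)/\|w(t)\|$ and $w'(t)/\|w'(t)\|$ have the same limit.
\end{lemma}

\begin{proof}
For small $t$ the curve $z$ stays in one stratum, so (a) follows from (\ref{proj}). In (b), $w'$ cannot vanish on an interval $(0,\varepsilon)$, so by o-minimality it has no zeros for small $t$. Let $e$ be the limit of $w'/\|w'\|$. Since $\|w'\|\le2\langle e,w'\rangle$ for small $t$, the length $\ell(t)=\int_0^t\|w'\|$ is finite, and $w(t)=\int_0^tw'=\ell(t)(e+o(1))$.
\end{proof}

\section{Constraint qualifications and stable error bounds}\label{sec3}

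Throughout, $x^*$ is feasible for (\ref{sys}) and $y^*=F(x^*)$. For $b\in\R^q$ put
\[
\F(b):=\{x\in X\mid F(x)-b\in\Lambda\},\qquad \rho_b(x):=d(F(x)-b,\Lambda).
\]
A pair $(u,v)\in X\times\Lambda$ encodes the perturbation $b=F(u)-v$ together with the point $u\in\F(b)$.

\begin{definition}
For $(u,v)\in X\times\Lambda$ and $b=F(u)-v$, let $\er(u,v)\in[0,\infty]$ be the infimum of all $\kappa\geq0$ such that
\begin{equation}\label{eb}
d(x,\F(b))\le\kappa\,\rho_b(x)
\end{equation}
for all $x\in X$ in some neighborhood of $u$. The \emph{stable error bound property} holds at $x^*$ if
\[
\kappa^*:=\limsup_{X\times\Lambda\ni(u,v)\to(x^*,y^*)}\er(u,v)<\infty .
\]
\end{definition}

Thus one constant must serve for all small $b$, around all points of $\F(b)$ near $x^*$. The usual error bound property is the weaker statement $\er(x^*,y^*)<\infty$. The neighborhood in (\ref{eb}) may depend on $(u,v)$. This cannot be avoided even for a CCOP with linear constraints; see Remark \ref{radius}.

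\subsection{The intrinsic RCPLD}

For $(x,y)\in X\times\Lambda$, we collect the linear dependences among the constraints in the subspace
\[
D(x,y):=\{\nu\in\spn N_\Lambda(y)\mid\nabla F(x)^T\nu\in\spn N_X(x)\}.
\]

\begin{definition}
\emph{IRCPLD} holds at $x^*$ if $d(\lambda,D(x^k,y^k))\to0$ whenever
\[
X\times\Lambda\ni(x^k,y^k)\to(x^*,y^*),\quad \hN_\Lambda(y^k)\ni\lambda^k\to\lambda,\quad \hN_X(x^k)\ni\eta^k\to\eta,\quad \nabla F(x^*)^T\lambda+\eta=0 .
\]
\end{definition}

We first compare IRCPLD with the condition in \cite{XiaoYe}. Write (\ref{mpdsc}) in the form (\ref{sys}) with $X=\R^n$, $F=(g,h,\Phi_1,\dots,\Phi_l)$ and $\Lambda=\R^m_-\times\{0\}^p\times S^l$. Discard any $S_r$ that is contained in another one, and fix a basis $A_r$ of each $S_r^\perp$. A \emph{branch} at $x^*$ is a system
\begin{equation}\label{branch}
g(x)\le0,\quad h(x)=0,\quad\langle a,\Phi_i(x)\rangle=0\quad(a\in A_{r_i},\ i=1,\dots,l),
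\end{equation}
where the indices $r_i$ satisfy $\Phi_i(x^*)\in S_{r_i}$. By \cite[Definition 3.5 and Theorem 3.2]{XiaoYe}, MPDSC-RCPLD requires that every branch satisfy the classical RCPLD after each equation $\langle a,\Phi_i\rangle=0$ has been replaced by the two inequalities $\pm\langle a,\Phi_i\rangle\le0$. (A family containing both of these gradients is dependent at every point, so it imposes no condition.)

\begin{proposition}\label{compare}
For system \emph{(\ref{mpdsc})}, IRCPLD holds at $x^*$ if and only if every branch \emph{(\ref{branch})} satisfies the classical RCPLD at $x^*$. In particular, MPDSC-RCPLD implies IRCPLD.
\end{proposition}

\begin{proof}
The points of $S_r$ that lie in no other subspace of the union are dense in $S_r$, and at such points both normal cones to $S$ equal $S_r^\perp$. Consequently
\begin{equation}\label{sandwich}
\hN_S(z)\subseteq S_r^\perp\subseteq N_S(z)\qquad\text{for all }z\in S_r.
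\end{equation}

Assume IRCPLD. Fix a branch, a sequence $x^k\to x^*$, and a relation among the gradients of the active constraints of the branch at $x^*$, with inequality coefficients $\alpha\ge0$. The relation corresponds to a vector $\lambda\in\R^m_+\times\R^p\times\prod_iS_{r_i}^\perp$ with $\nabla F(x^*)^T\lambda=0$. Choose $y^k\to y^*$ in $\Lambda$ so that the vanishing inequality components are exactly those in $\supp\alpha$, and so that the $i$th subspace component lies in $S_{r_i}$ only. Then $\lambda\in\hN_\Lambda(y^k)$, and $D(x^k,y^k)$ is the space of relations at $x^k$ whose inequality coefficients are supported in $\supp\alpha$. IRCPLD and Lemma \ref{relations} now give the classical RCPLD.

Conversely, let all branches satisfy the classical RCPLD, and take sequences as in the definition of IRCPLD. Every subsequence has a further subsequence along which the $i$th subspace component of $y^k$ lies in a fixed $S_{r_i}$ for each $i$. By (\ref{sandwich}), $\lambda$ gives a relation for this branch at $x^*$ with $\alpha\ge0$. The indices in $\supp\alpha$ are active at $y^k$ for large $k$, because $\lambda^k\to\lambda$. By (\ref{sandwich}) again, the approximating relations from Lemma \ref{relations} lie in $D(x^k,y^k)$. This proves IRCPLD.

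Finally, a relation for a branch becomes a relation for the system with doubled inequalities when its coefficients are split into positive and negative parts. The approximation property of Lemma \ref{relations} therefore passes from the doubled system to the branch.
\end{proof}

\begin{remark}\label{abstract}
Consider the system $g(x)\le0$, $h(x)=0$, $x\in X$ with smooth $g,h$. The RCPLD of \cite[Definition 1.1]{XY20} treats normals $\eta^k\in N_X(x^k)$ with a nonzero limit as further inequality gradients, block by block if $X$ is a product. It requires the enlarged families to satisfy RCPLD in the sense of Section \ref{sec2}. Lemma \ref{relations} then approximates each relation $\nabla F(x^*)^T\lambda+\eta=0$ by relations whose $(g,h)$-coefficients lie in $D(x^k,y^k)$. So this condition also implies IRCPLD.
\end{remark}

\subsection{IRCPLD as a necessary and sufficient condition}

We compare $\er(u,v)$ with two dual quantities. The first is the least number $\theta(u,v)\geq0$ such that
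\[
d(\lambda,D(u,v))\le\theta(u,v)\,\|\nabla F(u)^T\lambda+\eta\|\qquad\text{for all }\lambda\in\hN_\Lambda(v),\ \eta\in\hN_X(u).
\]
It is finite, because $D(u,v)$ is the kernel of the linear map $\lambda\mapsto P_{N_X(u)^\perp}\nabla F(u)^T\lambda$ on $\spn N_\Lambda(v)$. The second, $\mul(u,v)\in[0,\infty]$, is the infimum of all $\kappa\geq0$ such that every $\xi\in\hN_{\F(b)}(u)$, where $b=F(u)-v$, can be written as
\begin{equation}\label{mult}
\xi=\nabla F(u)^T\mu+\zeta,\qquad\mu\in N_\Lambda(v),\quad\zeta\in N_X(u),\quad\|\mu\|\le\kappa\|\xi\| .
\end{equation}
It measures the size of the multipliers needed for M-stationarity at $u$. The next two lemmas are versions of standard facts; compare \cite{IO}.

\begin{lemma}\label{easy}
We have $\theta\le\mul\le\er$ on $X\times\Lambda$.
\end{lemma}

\begin{proof}
If $\lambda\in\hN_\Lambda(v)$ and $\eta\in\hN_X(u)$, then $\xi=\nabla F(u)^T\lambda+\eta$ belongs to $\hN_{\F(b)}(u)$. For $\mu$ as in (\ref{mult}) we have $\lambda-\mu\in D(u,v)$, which proves the first inequality.

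Now let $\kappa>\er(u,v)$ and $\xi\in\hN_{\F(b)}(u)$. By \cite[Theorem 6.11]{RW}, $u$ minimizes over $\F(b)$ some $C^1$ function $f$ with $\nabla f(u)=-\xi$. For $\ell>\|\xi\|$ the function $f$ is $\ell$-Lipschitz near $u$. By (\ref{eb}), $u$ is then a local minimizer of $f+\ell\kappa\rho_b$ on $X$. The sum and chain rules \cite[Example 8.53, Theorem 10.6, Exercise 10.10]{RW} give the representation in (\ref{mult}) with $\|\mu\|\le\ell\kappa$. Let $\ell\downarrow\|\xi\|$.
\end{proof}

\begin{lemma}\label{slope}
Let $0<\kappa<\er(u,v)$ and $b=F(u)-v$. Arbitrarily close to $(u,v)$ there are pairs $(x,y)\in X\times\Lambda$ such that
\begin{equation}\label{bad}
w:=F(x)-y-b\ne0,\qquad\lambda:=\frac{w}{\|w\|}\in\hN_\Lambda(y),\qquad\|\nabla F(x)^T\lambda+\eta\|\le\frac1\kappa\ \text{ for some }\eta\in\hN_X(x).
\end{equation}
\end{lemma}

\begin{proof}
There are points $x^0\in X$ arbitrarily close to $u$ with $d_0:=d(x^0,\F(b))>\kappa\rho_b(x^0)$. Choose $\delta>0$ with $\kappa\rho_b(x^0)+\delta<d_0$. The coercive function
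\[
\|F(x)-y-b\|+\kappa^{-1}\sqrt{\|x-x^0\|^2+\delta^2}
\]
has a minimizer $(x,y)$ on $X\times\Lambda$, and its minimum is less than $d_0/\kappa$. Thus $\|x-x^0\|<d_0$, so that $x\notin\F(b)$ and $0<\|w\|<d_0/\kappa$. The function is therefore differentiable at $(x,y)$, and its negative gradient lies in $\hN_X(x)\times\hN_\Lambda(y)$. This gives (\ref{bad}). Since $d_0\le\|x^0-u\|$, we have $(x,y)\to(u,v)$ as $x^0\to u$.
\end{proof}

In setting (A) the constant $\kappa^*$ can be computed from $\nabla F(x^*)$ alone. Write $X$ as a union of subspaces none of which contains another, and let $\mathcal L$ be the family of those containing $x^*$. For $L\in\mathcal L$ and a cell $\sigma$ from Section \ref{cells}, put
\[
D_{L,\sigma}(x):=\{\nu\in\spn N_\sigma\mid P_L\nabla F(x)^T\nu=0\}.
\]
Let $\theta_{L,\sigma}<\infty$ be the least nonnegative number such that
\[
d(\lambda,D_{L,\sigma}(x^*))\le\theta_{L,\sigma}\|P_L\nabla F(x^*)^T\lambda\|\qquad\text{for all }\lambda\in\hN_\sigma .
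\]

\begin{theorem}\label{main}
Suppose that one of the following holds.
\begin{itemize}
\item[\emph{(A)}] $X$ is a finite union of subspaces and $\Lambda$ is a finite union of convex polyhedral sets.
\item[\emph{(B)}] $X\cap U$, $\Lambda\cap V$ and $F|_U$ are definable for some closed balls $U$ and $V$ of positive radius centered at $x^*$ and $y^*$.
\end{itemize}
Then the stable error bound property holds at $x^*$ if and only if IRCPLD holds at $x^*$. Moreover,
\begin{equation}\label{exact}
\kappa^*=\limsup_{(u,v)\to(x^*,y^*)}\mul(u,v)=\limsup_{(u,v)\to(x^*,y^*)}\theta(u,v).
\end{equation}
If \emph{(A)} and IRCPLD hold, then
\begin{equation}\label{point}
\kappa^*=\max_{L\in\mathcal L,\ \sigma}\theta_{L,\sigma}.
\end{equation}
\end{theorem}

\begin{proof}
Denote the last upper limit in (\ref{exact}) by $\theta^*$. Lemma \ref{easy} gives $\theta^*\le\limsup\mul\le\kappa^*$. If $\theta^*<\infty$, then IRCPLD holds, since along the sequences in its definition
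\[
d(\lambda^k,D(x^k,y^k))\le\theta(x^k,y^k)\|\nabla F(x^k)^T\lambda^k+\eta^k\|\to0 .
\]
So if IRCPLD fails, all terms in (\ref{exact}) are infinite. From now on we assume IRCPLD. We must prove that $\kappa^*$ is finite and at most $\theta^*$, and that (\ref{point}) holds in case (A).

\medskip\noindent\emph{Case} (B). Let $(u,v)$ be near $(x^*,y^*)$ and let $0<\kappa<\er(u,v)$. The pairs near $(u,v)$ that satisfy (\ref{bad}) form a definable set, since derivatives and regular normals are described by first-order formulas. By Lemma \ref{slope}, the closure of this set contains $(u,v)$. Choose a definable curve $(x(t),y(t))\to(u,v)$ in it, and let $w(t)$ and $\lambda(t)$ be as in (\ref{bad}). For small $t$ and every $\nu\in D(x(t),y(t))$, Lemma \ref{curves}(a) gives
\[
\langle\nu,w'(t)\rangle=\langle\nabla F(x(t))^T\nu,x'(t)\rangle-\langle\nu,y'(t)\rangle=0 .
\]
By Lemma \ref{curves}(b), it follows that
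\[
1\ge d\bigl(\lambda(t),D(x(t),y(t))\bigr)\ge\Bigl\langle\frac{w(t)}{\|w(t)\|},\frac{w'(t)}{\|w'(t)\|}\Bigr\rangle\to1\qquad(t\downarrow0).
\]

We may assume $\kappa^*>0$. Take $0<\kappa_k<\kappa^*$ with $\kappa_k\to\kappa^*$, and apply the above at pairs $(u^k,v^k)\to(x^*,y^*)$ with $\er(u^k,v^k)>\kappa_k$. We obtain $(x^k,y^k)\to(x^*,y^*)$, unit vectors $\lambda^k\in\hN_\Lambda(y^k)$ and vectors $\eta^k\in\hN_X(x^k)$ such that
\[
\|\nabla F(x^k)^T\lambda^k+\eta^k\|\le1/\kappa_k,\qquad d(\lambda^k,D(x^k,y^k))\to1 .
\]
Hence $\theta^*\ge\kappa^*$. If $\kappa^*$ were infinite, a subsequence along which $\lambda^k$ converges would violate IRCPLD.

\medskip\noindent\emph{Case} (A). Let $\bar\theta<\infty$ be the maximum in (\ref{point}). It suffices to prove $\kappa^*\le\bar\theta\le\theta^*$. Call a point of $L\in\mathcal L$ \emph{free} if it lies in no other subspace of the union. Free points are dense in $L$. If $x\in L$ is free and $y$ has type $\sigma$, then $\hN_X(x)=N_X(x)=L^\perp$ and $D(x,y)=D_{L,\sigma}(x)$. We abbreviate $B_L:=P_L\nabla F(x^*)^T$.

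\smallskip\emph{Step 1: $\bar\theta\le\theta^*$.} We may assume $\theta^*<\infty$. Take free points $x^k\to x^*$ in $L$ and points $y^k\to y^*$ of type $\sigma$. Cluster points of vectors $\nu^k\in D_{L,\sigma}(x^k)$ lie in $D_{L,\sigma}(x^*)$. Hence, for $\lambda\in\hN_\sigma$,
\[
d(\lambda,D_{L,\sigma}(x^*))\le\liminf_k d(\lambda,D(x^k,y^k))\le\theta^*\|B_L\lambda\| .
\]

\smallskip\emph{Step 2: if $\xi\in N_\sigma$ and $B_L\xi=0$, then}
\begin{equation}\label{secant}
\langle\xi,F(x)-F(u)\rangle=o\bigl(\|P_{\sigma^\perp}(F(x)-F(u))\|\bigr)\qquad\text{as }x,u\to x^*\text{ in }L .
\end{equation}
Choose $\tau\succeq\sigma$ for $\xi$ by Lemma \ref{poly}, and put $E=\tau^\perp\subseteq\sigma^\perp$ and $G=P_EF|_L$. Then $D_{L,\tau}(x)$ is the orthogonal complement in $E$ of the range of $\nabla G(x)$. The subspace $D_{L,\tau}(x^*)$ contains the interior point $\xi$ of $\hN_\tau$, so it has a basis consisting of vectors in $\hN_\tau$. For each basis vector $\lambda$, apply IRCPLD with $\lambda^k=\lambda$, with $\eta^k=-\nabla F(x^*)^T\lambda\in L^\perp$, with points $y^k\to y^*$ of type $\tau$, and with an arbitrary sequence of free points $x^k\to x^*$ in $L$. This gives $d(\lambda,D_{L,\tau}(x^k))\to0$.

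It follows that $\dim D_{L,\tau}(x)\ge\dim D_{L,\tau}(x^*)$, that is, $\rank\nabla G(x)\le\rank\nabla G(x^*)$, for all free $x$ near $x^*$. By density and the lower semicontinuity of the rank, $G$ has constant rank near $x^*$. By the rank theorem, $G$ maps a neighborhood of $x^*$ in $L$ into an embedded $C^1$ submanifold of $E$ whose tangent space at $G(x^*)$ is the range of $\nabla G(x^*)$. The vector $\xi\in E$ is normal to this manifold at $G(x^*)$. Therefore $\langle\xi,G(x)-G(u)\rangle=o(\|G(x)-G(u)\|)$, which implies (\ref{secant}).

\smallskip\emph{Step 3: $\kappa^*\le\bar\theta$.} Let $0<\kappa<\kappa^*$, and take $(u^k,v^k)\to(x^*,y^*)$ with $\er(u^k,v^k)>\kappa$. Lemma \ref{slope} provides pairs $(x^k,y^k)\to(x^*,y^*)$ and vectors $w^k,\lambda^k,\eta^k$ satisfying (\ref{bad}) with $b=F(u^k)-v^k$. We choose $(x^k,y^k)$ so close to $(u^k,v^k)$ that every subspace of the union containing $x^k$ also contains $u^k$, and that the type of $v^k$ precedes the type of $y^k$ in the order $\preceq$.

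After passing to a subsequence, $x^k$ and $u^k$ lie in a fixed $L\in\mathcal L$, the points $y^k$ have a fixed type $\sigma$, and $\lambda^k$ converges to a unit vector $\lambda\in\hN_\sigma$. Since $\eta^k\in L^\perp$, we have $\|B_L\lambda\|\le1/\kappa$. Also
\[
F(x^k)-F(u^k)=(y^k-v^k)+w^k,\qquad y^k-v^k\in\spn\sigma,\qquad w^k\in\sigma^\perp .
\]
Substituting this into (\ref{secant}) and dividing by $\|w^k\|$, we get
\begin{equation}\label{orth}
\langle\xi,\lambda\rangle=0\qquad\text{for all }\xi\in N_\sigma\cap\ker B_L .
\end{equation}

The set $Q=\{\mu\in N_\sigma\mid B_L\mu=B_L\lambda\}$ contains $\lambda$. It is a finite union of polyhedra whose recession directions lie in $N_\sigma\cap\ker B_L$. By (\ref{orth}), the function $\langle\lambda,\cdot\rangle$ attains its maximum over $Q$ at some $\mu$, and $\langle\lambda,\mu\rangle\ge1$. Choose $\tau\succeq\sigma$ for $\mu$ by Lemma \ref{poly}. If $\nu\in D_{L,\tau}(x^*)$, then $\mu\pm t\nu\in Q$ for small $t>0$, and so $\langle\lambda,\nu\rangle=0$. Consequently
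\[
1\le\langle\lambda,\mu\rangle\le d(\mu,D_{L,\tau}(x^*))\le\bar\theta\,\|B_L\mu\|\le\bar\theta/\kappa .
\]
Thus $\kappa\le\bar\theta$, which finishes the proof.
\end{proof}

\begin{remark}
In setting (A), an affine $F$ always satisfies IRCPLD. Indeed, along a subsequence with $x^k\in L$ and $y^k$ of a fixed type $\sigma$, we have $\lambda\in\hN_\sigma$ and $\eta\in L^\perp\subseteq N_X(x^k)$, so that $\lambda\in D(x^k,y^k)$. By (\ref{point}), the constant $\kappa^*$ of a nonlinear system is therefore either infinite or equal to that of its linearization at $x^*$.
\end{remark}

Combining Theorem \ref{main} with Proposition \ref{compare} gives the following strengthening of \cite[Theorem 3.3]{XiaoYe}.

\begin{corollary}\label{cormpdsc}
For system \emph{(\ref{mpdsc})} with $C^1$ data, at every feasible point,
\[
\text{MPDSC-RCPLD}\ \Longrightarrow\ \text{IRCPLD}\ \Longleftrightarrow\ \text{stable error bound}\ \Longrightarrow\ \text{error bound}.
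\]
Under IRCPLD, the best stable constant is given by \emph{(\ref{point})}.
\end{corollary}

Neither of the two outer implications can be reversed. For the first, take $h(x)=x_1x_2$, $\Phi_1(x)=x$ and $S=\{0\}\subset\R^2$. The only branch has constant rank two, but $\nabla h$ does not have constant rank near the origin. For the second, take the equations $h(x)=(x_1,x_1x_2)=0$ in $\R^2$. The inequality $d(x,\F(0))\le\|h(x)\|$ holds everywhere, but $\nabla h$ does not have constant rank near the origin. In particular, IRCPLD is not necessary for an error bound of the unperturbed system alone.

\subsection{The scope of the theorem}

By Remark \ref{abstract} and Theorem \ref{main}, the RCPLD of \cite{XY20} implies the error bound for $g(x)\le0$, $h(x)=0$, $x\in X$ whenever $g,h$ are $C^1$ and $g,h,X$ are definable. Clarke regularity of $X$ is not needed. The next two examples show that definability in (B) can be dropped neither for the sets nor for the mapping.

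\begin{example}
Let $X=\R$, $F(x)=(x,0)$, $\Lambda=\{0\}\cup\{(k^{-1},k^{-2})\mid k\in\mathbb N\}$ and $x^*=0$. Then $N_\Lambda(y)=\R^2$ and $D(x,y)=\ker\nabla F(x^*)^T$ for all $(x,y)$, so IRCPLD holds. However, $\F(0)=\{0\}$ and $\rho_0(k^{-1})\le k^{-2}$, so the error bound fails.
\end{example}

\begin{example}
Let $X=\{x\in\R^3\mid\min\{x_1,x_2\}\le0\}$ and $x^*=0$. Let $\phi(t)=e^{-1/t^2}\sin(1/t)$, with $\phi(0)=0$. Choose disjoint compact intervals $J_k\subset(0,1/k)$ such that $\phi$ is negative at both endpoints of $J_k$ and positive at some $t_k\in J_k$. There are $\delta_k>0$ and $C^\infty$ functions $\chi_k\ge0$ supported in $J_k$ such that $\chi_k(t_k)=1$ and $\phi\le-\delta_k$ wherever $\chi_k'\ne0$. Let $\omega_k\ge0$ be a $C^\infty$ function supported in $(-\delta_k,\delta_k)$ with $\omega_k(0)=1$. Put
\[
\psi_k(x_2,x_3)=\chi_k(x_3)\,\omega_k(x_2-\phi(x_3)),\qquad z^k=(0,\phi(t_k),t_k)\in X .
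\]
Choose $r_k>0$ so that $x_2>0$ and $\psi_k>0$ on $\B_{r_k}(z^k)$. Then choose $0<\varepsilon_k\le r_k/k$ with $\varepsilon_k\|\psi_k\|_{C^k}\le2^{-k}$. The function $\psi=\sum_k\varepsilon_k\psi_k$ is $C^\infty$ and vanishes at the origin together with all its derivatives. Consider the system
\[
g(x)=-x_1+\psi(x_2,x_3)\le0,\qquad h(x)=x_1+x_2-\phi(x_3)=0,\qquad x\in X .
\]
Points of $X\cap\B_{r_k}(z^k)$ have $x_1\le0$ and hence $g>0$. Thus $d(z^k,\F(0))\ge r_k\ge k\varepsilon_k=k\rho_0(z^k)$. Since $z^k\to0$, the error bound fails.

On the other hand, $\nabla g(0)=-e_1$, $\nabla h(0)=e_1+e_2$ and $N_X(0)=\R_+e_1\cup\R_+e_2$. A nontrivial relation $\lambda^g\nabla g(0)+\lambda^h\nabla h(0)+\eta=0$ with $\lambda^g\ge0$ and $\eta\in N_X(0)$ must therefore have $\lambda^h=0$ and $\eta=\lambda^ge_1\neq0$. Normals to $X$ close to this $\eta$ are multiples of $e_1$, and they occur only where $x_1=0$ and $x_2\ge0$. At such points $\partial_3\psi+\phi'\partial_2\psi=\sum_k\varepsilon_k\chi_k'(x_3)\omega_k(x_2-\phi(x_3))=0$, so
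\[
\nabla g-(\partial_2\psi)\nabla h\in\R e_1 .
\]
Hence the RCPLD of Remark \ref{abstract} holds, and so does IRCPLD.
\end{example}

For definable systems, IRCPLD holds for most consistent right-hand sides, even when the system is overdetermined. The proof follows the pattern of the Sard theorems in \cite{BDLS,Ioffe}.

\begin{proposition}
Let $X$, $\Lambda$ and $F$ be definable, and let $W=\{b\mid\F(b)\ne\emptyset\}$. For all $b$ in a relatively open dense subset of $W$, the system $x\in X$, $F(x)-b\in\Lambda$ satisfies IRCPLD at each of its feasible points.
\end{proposition}

\begin{proof}
Put $\Psi(x,y)=F(x)-y$, so that $W=\Psi(X\times\Lambda)$. Take Whitney stratifications of $X$, $\Lambda$ and $W$. The strata of $W$ that are relatively open in $W$ have a dense union. Let $W'$ be one of them. For strata $M\subseteq X$ and $M'\subseteq\Lambda$, the restriction of $\Psi$ to $(M\times M')\cap\Psi^{-1}(W')$ is a definable $C^1$ map from a manifold to $W'$. By the definable Sard theorem, its critical values are nowhere dense in $W'$. Remove from $W'$ the closures of these finitely many sets.

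Let $b=\Psi(\bar x,\bar y)$ be a remaining point, where $(\bar x,\bar y)\in M\times M'$. Take sequences as in the definition of IRCPLD at $(\bar x,\bar y)$. By (\ref{proj}), $\lambda$ is orthogonal to $\nabla F(\bar x)T_{\bar x}M-T_{\bar y}M'=T_bW'$. For large $k$, the point $b^k=\Psi(x^k,y^k)$ lies in $W'$, and the projections $\nu^k$ of $\lambda$ onto $(T_{b^k}W')^\perp$ converge to $\lambda$. Since $\Psi$ maps a neighborhood of $(x^k,y^k)$ in $X\times\Lambda$ into $W'$, the vector $(\nabla F(x^k)^T\nu^k,-\nu^k)$ is a regular normal to $X\times\Lambda$ at $(x^k,y^k)$. Hence $\nu^k\in D(x^k,y^k)$.
\end{proof}

\section{Stable error bounds for rank constraints and for CCOP}\label{sec4}

In this section $F=(g,h)$ and $\Lambda=\R^m_-\times\{0\}^p$, so that
\[
\rho_b(x)=\bigl\|\bigl(\max\{g(x)-b^g,0\},\ h(x)-b^h\bigr)\bigr\| .
\]
The cardinality or rank constraint is kept in $X$ and is not penalized. Let $X^\circ$ be the set of points at which the cardinality or rank equals its upper bound. At any other point of $X$, changing a single entry does not lead out of $X$. Therefore
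\begin{equation}\label{top}
X^\circ\text{ is a $C^1$ manifold, open and dense in }X,\qquad\hN_X(x)=\{0\}\ \text{ for }x\in X\setminus X^\circ .
\end{equation}
We denote the tangent space of $X^\circ$ at $x$ by $T_x$.

\begin{proposition}\label{tangent}
Assume \emph{(\ref{top})}. Then IRCPLD holds at $x^*$ if and only if the sequences
\begin{equation}\label{projected}
a_i^k=P_{T_{x^k}}\nabla g_i(x^k)\quad(i\in\I_g(x^*)),\qquad c_j^k=P_{T_{x^k}}\nabla h_j(x^k)\quad(j=1,\dots,p)
\end{equation}
satisfy RCPLD whenever $x^k\to x^*$ in $X^\circ$ and the spaces $T_{x^k}$ converge. Moreover, the upper limit of $\theta$ in \emph{(\ref{exact})} may be taken over $X^\circ\times\Lambda$.
\end{proposition}

\begin{proof}
Assume IRCPLD, and let $\lambda=(\alpha,\beta)$, $\alpha\ge0$, be a relation among the limits of (\ref{projected}). Choose $y^k\to y^*$ whose active set is $\supp\alpha$. Put $\lambda^k=\lambda$ and $\eta^k=-P_{T_{x^k}^\perp}\nabla F(x^k)^T\lambda$, so that $\eta^k\to-\nabla F(x^*)^T\lambda$. IRCPLD then yields the approximation property of Lemma \ref{relations}.

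For $x'\in X^\circ$ we have $\spn N_X(x')=\hN_X(x')$. Hence, as $x'\to x$ in $X^\circ$, cluster points of vectors in $D(x',y)$ lie in $D(x,y)$, and
\begin{equation}\label{lsc}
d(\lambda,D(x,y))\le\liminf_{X^\circ\ni x'\to x}d(\lambda,D(x',y)).
\end{equation}
Together with (\ref{top}), this gives $\theta(x,y)\le\liminf_{X^\circ\ni x'\to x}\theta(x',y)$ for $x\notin X^\circ$, which proves the last assertion.

Finally, suppose that IRCPLD fails along sequences with $d(\lambda,D(x^k,y^k))>\varepsilon>0$. If $x^k\notin X^\circ$, then $\eta^k=0$, and by (\ref{lsc}) we can move $x^k$ slightly into $X^\circ$ while keeping this inequality. So we may assume that $x^k\in X^\circ$ and that $T_{x^k}$ converges. Then $\lambda=(\alpha,\beta)$ is a relation among the limits of (\ref{projected}), with $\alpha\ge0$ and with $\supp\alpha$ active at $y^k$ for large $k$. If (\ref{projected}) satisfied RCPLD, Lemma \ref{relations} would give vectors in $D(x^k,y^k)$ converging to $\lambda$, which is impossible.
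\end{proof}

We begin with the semialgebraic set $X=\{x\in\R^{n_1\times n_2}\mid\rank x\le r\}$, equipped with the Frobenius norm. At a matrix of rank $r$ with column space $U$ and row space $V$, the tangent space is
\[
T_{U,V}=U\otimes\R^{n_2}+\R^{n_1}\otimes V .
\]
The limits of tangent spaces at $x^*$ are the spaces $T_{U,V}$ for which $\dim U=\dim V=r$, $U$ contains the column space of $x^*$, and $V$ contains its row space. We denote this family by $\mathcal T(x^*)$.

\begin{theorem}\label{rankthm}
Let $g$ and $h$ be $C^1$ and definable near $x^*$, for instance real analytic. The system $g(x)\le0$, $h(x)=0$, $\rank x\le r$ has the stable error bound property at $x^*$ if and only if the sequences \emph{(\ref{projected})} satisfy RCPLD for all matrices $x^k\to x^*$ of rank $r$ with convergent tangent spaces. If this holds and $m=0$, then
\[
\kappa^*=\max_{T\in\mathcal T(x^*)}\|(\nabla h(x^*)P_T)^\dagger\| .
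\]
\end{theorem}

\begin{proof}
The equivalence follows from Theorem \ref{main}(B) and Proposition \ref{tangent}. If $m=0$ and $x\in X^\circ$, then $D(x,0)=\ker(P_{T_x}\nabla h(x)^T)$ and $\theta(x,0)=\|(\nabla h(x)P_{T_x})^\dagger\|$. When $x^k\to x^*$ and $T_{x^k}\to T$, RCPLD says that $\nabla h(x^k)P_{T_{x^k}}$ eventually has the rank of its limit. The pseudoinverses therefore converge, and (\ref{exact}) gives the formula.
\end{proof}

\begin{example}
Identify $\R^4$ with $\mathbb C^2$. Let $h:\R^{4\times4}\to\mathbb C^{2\times2}\cong\R^8$ be the real linear map that sends $u\otimes v$ to the complex matrix $uv^T$. Take $r=1$ and $x^*=0$. For unitary bases $(u,u')$ and $(v,v')$ of $\mathbb C^2$, the tangent space at $u\otimes v$ has the orthonormal basis
\[
u\otimes v,\quad iu\otimes v,\quad u\otimes iv,\quad u'\otimes v,\quad iu'\otimes v,\quad u\otimes v',\quad u\otimes iv' .
\]
Its image under $h$ consists of six orthonormal vectors, one of which appears twice. So $h$ is neither injective nor surjective on any $T\in\mathcal T(0)$, but it has rank six and smallest positive singular value one on each of them. Theorem \ref{rankthm} gives $\kappa^*=1$ at the singular point $x^*=0$.
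\end{example}

We turn to CCOP. Let $\R_\I=\spn\{e_i\mid i\in\I\}$, and let $\I_s(x^*)$ be the family of index sets $\I\supseteq\supp x^*$ with $|\I|=s$. We say that the \emph{restricted RCPLD} holds at $x^*$ if, for every $\I\in\I_s(x^*)$, the restrictions of $g$ and $h$ to $\R_\I$ satisfy the classical RCPLD at $x^*$.

The CCOP-RCPLD of \cite[Definition 4.1]{XiaoYe} implies the restricted RCPLD. Indeed, by Proposition \ref{compare} it gives the classical RCPLD for each system $g\le0$, $h=0$, $x_i=0$ $(i\notin\I)$, and the relations in Lemma \ref{relations} can be projected onto $\R_\I$. The converse can fail at every feasible point.

\begin{example}\label{strict}
Let $n=3$, $s=2$, $\ell(x)=x_1+x_2+x_3$ and $h=(\ell,\ \ell^2+x_1x_2x_3)$. The restriction of $h$ to each coordinate plane has constant rank one, so the restricted RCPLD holds at every feasible point. Up to a permutation of coordinates, the feasible points are $(t,-t,0)$, where $\nabla h_2=-t^2e_3$. At the origin CCOP-RCPLD fails because $\nabla h$ does not have constant rank. For $t\ne0$ it fails because $\nabla h_2+t^2e_3=0$, while $\det(\nabla h_1,\nabla h_2,e_3)=x_3(x_1-x_2)$ does not vanish identically nearby. The CC-pseudonormality of \cite{PXXT} also fails at every feasible point, with the multiplier $(0,1)$, since $h_2=\ell^2$ on $X$.
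\end{example}

Our last result contains \cite[Theorem 4.2]{XiaoYe} as the case $b=0$, $u=x^*$. In Example \ref{strict} it gives $\kappa^*=1/\sqrt2$.

\begin{theorem}\label{ccopthm}
Let $g$ and $h$ be $C^1$, and let $x^*$ be feasible for \emph{(\ref{ccop})}. The stable error bound property holds at $x^*$ if and only if the restricted RCPLD holds at $x^*$. In that case $\kappa^*$ is given by \emph{(\ref{point})}, which for $m=0$ reads
\[
\kappa^*=\max_{\I\in\I_s(x^*)}\|(\nabla h(x^*)P_{\R_\I})^\dagger\| .
\]
Moreover, for every $\kappa>\kappa^*$ there is $\delta>0$ such that the following hold whenever $\|b\|<\delta$ and $u\in\F(b)\cap\B_\delta(x^*)$.
\begin{itemize}
\item[\emph{(i)}] $d(x,\F(b))\le\kappa\rho_b(x)$ for all $x\in\B_\delta(x^*)$ with $|\supp x\cup\supp u|\le s$.
\item[\emph{(ii)}] If $f$ is Lipschitz near $u$ with constant $L_f$ and $u$ is a local minimizer of $f$ on $\F(b)$, then for every $c\ge\kappa L_f$ the point $u$ is a local solution of
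\[
\min_x\ f(x)+c\,\rho_b(x)\quad\text{s.t.}\quad\|x\|_0\le s .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The tangent spaces of $X^\circ$ near $x^*$ are the finitely many subspaces $\R_\I$ with $\I\in\I_s(x^*)$. Upper bounds on the rank of a family of gradients extend by continuity from $X^\circ\cap\R_\I$ to $\R_\I$. By Proposition \ref{tangent}, the restricted RCPLD is therefore equivalent to IRCPLD, and Theorem \ref{main}(A) gives the equivalence and the formula.

For (i) we use the projection argument with bounded multipliers that appears in \cite{MM}. Fix $\kappa'\in(\kappa^*,\kappa)$. If $\delta$ is small, then $x$ and $u$ lie in a common subspace $L=\R_\I$ with $\I\in\I_s(x^*)$. The system with $L$ in place of $X$ satisfies IRCPLD, by Proposition \ref{tangent} with $X^\circ=L$. By (\ref{point}), its stable constant is at most $\kappa^*$.

Let $z$ be a point of $\F(b)\cap L$ nearest to $x$. Then $\|z-x^*\|<3\delta$, and $x-z$ is a regular normal to $\F(b)\cap L$ at $z$. For small $\delta$, (\ref{exact}) gives $\mu\in N_\Lambda(F(z)-b)$ such that
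\[
x-z=P_L\nabla F(z)^T\mu,\qquad\|\mu\|\le\kappa'\|x-z\| .
\]
Since $\Lambda$ is convex, $\langle\mu,F(x)-F(z)\rangle\le\|\mu\|\rho_b(x)$. Let $\varepsilon(\delta)$ be the oscillation of $\nabla F$ on $\B_{3\delta}(x^*)$. Then
\[
\|x-z\|^2=\langle\mu,\nabla F(z)(x-z)\rangle\le\kappa'\|x-z\|\bigl(\rho_b(x)+\varepsilon(\delta)\|x-z\|\bigr).
\]
This proves (i) as soon as $\kappa'\varepsilon(\delta)\le1-\kappa'/\kappa$.

Every $x\in X$ near $u$ satisfies $\supp x\supseteq\supp u$. For such $x$, part (i) gives $f(x)+c\rho_b(x)\ge f(x)+L_f\,d(x,\F(b))\ge f(u)$, which proves (ii).
\end{proof}

\begin{remark}\label{radius}
The support condition in (i) cannot be omitted. Take $n=2$, $s=1$, $h(x)=x_1$ and $x^*=0$. For $b\ne0$ we have $\F(b)=\{(b,0)\}$. The point $(0,t)$ has residual $|b|$ and distance at least $|t|$ from $\F(b)$.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AHPS} R. Andreani, G. Haeser, R.W. Prado and L.D. Secchin, Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, Optimization Online, 2025, revised 2026.

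\bibitem{AHSS} R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, Math. Program. 135 (2012), 255--273.

\bibitem{BCH} M. Benko, M. \v{C}ervinka and T. Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, arXiv:1906.08337.

\bibitem{BiPan} S. Bi and S. Pan, Error bounds for rank constrained optimization problems and applications, arXiv:1603.07070.

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556--572.

\bibitem{CSZ} R. Chen, D. Sun and L. Zhang, On error bounds for rank-constrained affine matrix sets, arXiv:2510.01709.

\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.

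\bibitem{GZL} L. Guo, J. Zhang and G.-H. Lin, New results on constraint qualifications for nonlinear extremum problems and extensions, J. Optim. Theory Appl. 163 (2014), 737--754.

\bibitem{Hoffman} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{Ioffe} A.D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007), 882--901.

\bibitem{IO} A.D. Ioffe and J.V. Outrata, On metric and calmness qualification conditions in subdifferential calculus, Set-Valued Anal. 16 (2008), 199--227.

\bibitem{LY} Y.-C. Liang and J.J. Ye, Optimality conditions and exact penalty for mathematical programs with switching constraints, J. Optim. Theory Appl. 190 (2021), 1--31.

\bibitem{MM} P. Mehlitz and L.I. Minchenko, R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization, arXiv:2005.06768.

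\bibitem{PXXT} L. Pan, H. Xie, X. Xiu and J. Tao, New bounds for exact penalized cardinality-constrained optimization with pseudonormality conditions, arXiv:2605.16687.

\bibitem{RW} R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\bibitem{XiaoYe} Z. Xiao and J.J. Ye, Optimality conditions and constraint qualifications for cardinality constrained optimization problems, arXiv:2209.08428.

\bibitem{XY20} M. Xu and J.J. Ye, Relaxed constant positive linear dependence constraint qualification and its application to bilevel programs, J. Global Optim. 78 (2020), 181--205.

\bibitem{XY22} M. Xu and J.J. Ye, Relaxed constant positive linear dependence constraint qualification for disjunctive systems, arXiv:2204.09869.

\end{thebibliography}
\end{document}
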